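\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A short proof of Kato's concentration inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Kato's concentration inequality for
correlated random variables in $[0,1]$, with the original constants and for the
whole range of parameters. The proof consists of substituting an affine function
of the observed value into Delyon's elementary inequality
$e^{t-t^2/6}\leq 1+t+t^2/3$, which is itself checked by one differentiation.
No optimization and no division of the parameters into regions are needed.
The argument also explains the constant $4/3$ in Kato's exponent.
\end{abstract}

\end{frontmatter}

\section{Introduction}
When bounded random variables are observed one after another, their sum is
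unlikely to be far from the sum of their expectations given the past, however
they are correlated. The Azuma-Hoeffding inequality~\cite{A67,H63} quantifies
this with a constant boundary value for the difference of the two sums.
A constant that is valid for every distribution is wasteful when the variables
are strongly biased.

Kato~\cite{K20} replaced the constant with an affine function of the observed
sum. The coefficients of this function can be tuned to a prediction of the bias,
and a wrong prediction costs only tightness. For this reason the inequality is
now a common tool in the finite-key analysis of quantum key
distribution~\cite{CNPT21,ZC23,MKK25}.

The original proof is much more complicated than the statement. It reduces the
problem to an inequality for a transcendental function of three variables, which
is then verified separately in two regions with an implicitly defined border.
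We know of no other published proof.

In this paper, we derive Kato's inequality in a few lines by a method from the
theory of self-normalized martingales. The scalar inequality that we use, and
the way to turn it into a bound on an exponential moment, are due to
Delyon~\cite{D09}; both are proved again below. Our contribution is a
substitution under which that bound gives exactly Kato's inequality.

Section~\ref{sec:main} states the theorem, and Section~\ref{sec:keys} motivates
the substitution. Section~\ref{sec:proof} contains the entire proof and does not
rely on Section~\ref{sec:keys}. Section~\ref{sec:comparison} compares the proof
with earlier work, and Section~\ref{sec:discussion} concludes.

\section{Main result}
\label{sec:main}
The statement to be proved is Theorem~1 of~\cite{K20}. Relations between random
variables are understood to hold almost surely.

\begin{theorem}[Kato]
\label{th:main}
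Let $\{\mathcal F_m\}_{m\geq0}$ be a filtration, and for each $m\geq1$ let $X_m$
be an $\mathcal F_m$-measurable random variable with $0\leq X_m\leq1$.
Then, for all $n\in\mathbb N$, $a\in\mathbb R$ and $b\geq0$,
\begin{align}
&P\left(\sum_{m=1}^n\bigl(E(X_m|\mathcal F_{m-1})-X_m\bigr)\geq
\left(b+a\Bigl(\frac2n\sum_{m=1}^nX_m-1\Bigr)\right)\sqrt n\right)
\nonumber\\
&\qquad\leq
\exp\left(-\frac{2(b^2-a^2)}{\bigl(1+\frac{4a}{3\sqrt n}\bigr)^2}\right).
\label{eq:main}
\end{align}
\end{theorem}

The right side is defined only for $a\neq-\frac34\sqrt n$, which we assume from
now on. Nothing is lost at the excluded value. There the bound can be nontrivial
only for $b>|a|$, when it is read as $0$. The event would then require
\[
\frac1n\sum_{m=1}^nE(X_m|\mathcal F_{m-1})
\geq\frac b{\sqrt n}+\frac34-\frac1{2n}\sum_{m=1}^nX_m>1,
\]
so its probability is indeed $0$.

\section{Key ideas}
\label{sec:keys}
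Three observations lead to the proof.

\subsection{The first key}
The boundary value in (\ref{eq:main}) depends on the observed values, so it is
natural to measure fluctuations partly by observed squares.
Delyon's method~\cite{D09} does this. It compensates an increment $T$ in the
exponent by $1/6$ of the observed square $T^2$ and $1/3$ of the conditional
expectation of $T^2$.

\subsection{The second key}
The usual choice of $T$ is a multiple of $X_m-E(X_m|\mathcal F_{m-1})$.
Its square contains the product $X_mE(X_m|\mathcal F_{m-1})$, which does not
occur in (\ref{eq:main}). However, the method does not need $T$ to have mean
zero. We take $T$ proportional to $a+b(2X_m-1)$. For $b>0$, this means that
$X_m$ is centered at the constant $\frac12(1-\frac ab)$, which plays the role of
the predicted value. After the estimate $(2X_m-1)^2\leq1$, every term in the
exponent is affine in $X_m$ and $E(X_m|\mathcal F_{m-1})$.

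\subsection{The third key}
Only the scale of $T$ remains to be chosen. We require the affine expression in
the exponent to match the one that defines the event in (\ref{eq:main}).
This is a single linear equation, and its solution produces the denominator in
Kato's bound.

\section{Proof of Theorem \ref{th:main}}
\label{sec:proof}
For every real $t$, we have $1+t+t^2/3>0$ and
\begin{equation}
e^{t-t^2/6}\leq1+t+\frac{t^2}3.
\label{eq:scalar}
\end{equation}
Indeed, $\log(1+t+t^2/3)-t+t^2/6$ vanishes at $t=0$, and its derivative
$t^3/(9+9t+3t^2)$ has the sign of $t$.

Write $E_{m-1}$ for $E(\,\cdot\,|\mathcal F_{m-1})$, and put
$D_m:=E_{m-1}(X_m)-X_m$ and $Z_m:=2X_m-1$. With $k:=2/(\sqrt n+\frac43a)$,
define the bounded random variables
\[
T_m:=-k(a+bZ_m),\qquad
U_m:=E_{m-1}\Bigl(T_m+\frac{T_m^2}3\Bigr),\qquad
L_m:=T_m-\frac{T_m^2}6-U_m.
\]
By (\ref{eq:scalar}), $E_{m-1}(e^{L_m})\leq(1+U_m)e^{-U_m}\leq1$.
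Since $L_m$ is $\mathcal F_m$-measurable, conditioning successively on
$\mathcal F_{n-1},\dots,\mathcal F_0$ gives
\begin{equation}
E\bigl(e^{L_1+\cdots+L_n}\bigr)\leq1.
\label{eq:moment}
\end{equation}

Since $Z_m^2\leq1$, we have $T_m^2\leq k^2(a^2+b^2+2abZ_m)$. We insert this
bound in both places where $T_m^2$ occurs in $L_m$, and use
$E_{m-1}(Z_m)=Z_m+2D_m$:
\begin{align}
L_m&\geq2kbD_m-\frac{k^2}2\bigl(a^2+b^2+2abZ_m\bigr)-\frac43k^2abD_m
\nonumber\\
&=k^2b\bigl(\sqrt n\,D_m-b-aZ_m\bigr)+\frac{k^2}2(b^2-a^2).
\label{eq:affine}
\end{align}
The equality holds because $2k-\frac43k^2a=k^2\sqrt n$.

The event in (\ref{eq:main}) is exactly
$\sum_{m=1}^n(\sqrt n\,D_m-b-aZ_m)\geq0$. As $b\geq0$, it follows from
(\ref{eq:affine}) that, on this event,
\[
L_1+\cdots+L_n\geq\frac{nk^2}2(b^2-a^2)
=\frac{2(b^2-a^2)}{\bigl(1+\frac{4a}{3\sqrt n}\bigr)^2}.
\]
Markov's inequality and (\ref{eq:moment}) now give (\ref{eq:main}).\qed

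\section{Comparison}
\label{sec:comparison}
We first compare this argument with the one in Section~4 of~\cite{K20}.
That proof sets aside the ranges $b\leq|a|$ and $a\leq-\sqrt n/2$, applies the
Chernoff bound with a free parameter $\lambda$, and maximizes the one-step
moment over the conditional mean. It must then find a $\lambda$ that makes a
function $G(x,y,z)$ nonnegative. In one region, $\lambda$ comes from the root of
a transcendental equation whose form depends on the sign of $a$. In the other
region, $\lambda$ is explicit, and a derivative of $G$ is split into three
terms, two of which are shown to be positive by power series of hyperbolic
functions.

In our proof, the maximization, the function $G$, the implicit roots, the
regions and the power series are all absent. Their place is taken by the
one-variable inequality (\ref{eq:scalar}) and the two lines (\ref{eq:affine}),
which hold whatever the signs of $a$, $k$ and $b^2-a^2$ are. The coefficient of
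$D_m$ in (\ref{eq:affine}) is $k^2b\sqrt n$, which equals the explicit $\lambda$
that Kato uses in his second region. Thus this one value in fact works
everywhere.

The closest work in method is that of Delyon~\cite{D09}.
Inequality (\ref{eq:scalar}) comes from his Proposition~12, and for martingale
differences $T_m$ the bound (\ref{eq:moment}) is the one behind his Theorem~4.
It sharpens an earlier bound of Bercu and Touati~\cite{BT08}, in which both
squares have weight $1/2$; see~\cite{BT19,HRMS20} for extensions. Dropping the
mean-zero condition requires no new argument. Measuring squared deviations from
a prediction instead of the conditional mean is also a known idea, used for
example in the empirical Bernstein bound of Howard, Ramdas, McAuliffe and
Sekhon~\cite[Theorem~4]{HRMS21}. To our knowledge, it has not been observed
before that these ideas yield Theorem~\ref{th:main}.

Two recent papers treat the same pair of sums with different aims.
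Mannalath, Zapatero, Tamaki and Curty~\cite{MZTC26} use mixture martingales to
obtain bounds that are less sensitive to a wrong prediction.
Storopoli~\cite{S26} determines sharp tail probabilities when the number of
observations is unrestricted. Our aim is only to simplify the proof of
(\ref{eq:main}), and we claim no numerical advantage over those bounds.

\section{Discussion and Conclusion}
\label{sec:discussion}
We have proved Kato's inequality at full strength from one scalar inequality,
the estimate $(2X_m-1)^2\leq1$ and Markov's inequality. The proof shows where
the constant $4/3$ comes from. Taking the conditional expectation of the affine
bound on $T_m^2$ changes that bound by $4k^2abD_m$, and this change enters with
the weight $1/3$ from (\ref{eq:scalar}).

The proof also shows what is lost in the estimate $Z_m^2\leq1$. Because
$1-Z_m^2=4X_m(1-X_m)$, the two sides of (\ref{eq:affine}) differ by exactly
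$2k^2b^2R_m$, where
\[
R_m:=\frac13X_m(1-X_m)+\frac23E_{m-1}\bigl(X_m(1-X_m)\bigr)\geq0.
\]
If this term is kept, the same proof gives (\ref{eq:main}) with $b$ in the
boundary value replaced by $b\,(1-\frac2n\sum_{m=1}^nR_m)$ and with the right
side unchanged. This makes no difference for variables with values in $\{0,1\}$.
For $b>0$, it lowers the boundary value whenever some observed value lies
strictly between $0$ and $1$.

\end{document}
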